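\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\IPM}{\textup{IPM}}
\newcommand{\EIPM}{\textup{EIPM}}
\newcommand{\CSE}{\widehat{\textup{EIPM}}^{\textup{ch}}_{\mathcal{V}}}
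\newcommand{\KER}{\widehat{\textup{EIPM}}^{\gamma}_{\mathcal{V}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Estimation of the Expectation of Integral Probability Metrics for Continuous Sensitive Attributes using Chained Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair representation learning with a continuous sensitive attribute needs a measure of unfairness that can be estimated from data.
Kong, Kim and Kim proposed the Expectation of Integral Probability Metrics (EIPM) and bounded the error of a kernel estimator through the metric entropy of the discriminator class.
However, their bound loses a power of the sample size $n$ for nonparametric classes, and it does not tend to zero for the Wasserstein distance in dimension two or more.
In this paper, we find the optimal bound of this kind.
First, we construct an estimator that smooths each scale of a discriminator with its own bandwidth.
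If the class has entropy $H(u)$ at scale $u$, the error is of order $\int_0^1\min\{1,H(u)/n\}^{2/5}du$.
For smoothness $\beta$ and a $d$-dimensional attribute the exponent is $\beta/(2\beta+d)$, and the estimator adapts to $\beta$.
Second, we prove a lower bound that matches this integral up to a constant for every entropy function exceeding a multiple of $\log n$.
Furthermore, we determine the minimax rate of every individual discriminator class, up to logarithmic factors, from its Rademacher complexities.
Finally, we show that the kernel estimator itself can miss the optimal rate by a power of $n$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{roup} fairness asks that the output of a learning system should not vary systematically with a sensitive attribute.
Fair Representation Learning (FRL) pursues this goal by training an encoder whose output has nearly the same distribution at every value of the attribute \cite{zemel,madras}.
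Prediction heads fitted on this output then inherit its fairness.

For a continuous attribute such as age, Kong, Kim and Kim \cite{kkk} measure unfairness by the Expectation of Integral Probability Metrics (EIPM).
It is the average distance between the conditional and marginal distributions of the representation, as seen by a class $\cV$ of discriminators.
They show that EIPM controls the generalized demographic parity \cite{jiang} of the heads that $\cV$ approximates.
Their main theorem bounds the error of a kernel estimator of EIPM in terms of a covering number of $\cV$.

A rich class $\cV$ is desirable, because it certifies more prediction heads.
However, the bound of \cite{kkk} deteriorates quickly as $\cV$ grows.
For Lipschitz discriminators it is about $n^{-2/11}$ when the representation is one-dimensional, and it does not converge in higher dimensions.
Moreover, \cite{kkk} gives no lower bound, so it does not tell which of these losses are necessary.

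Our goal is to determine how accurately EIPM can be estimated for an arbitrary class $\cV$.
The main observation is that a discriminator should not be smoothed with a single bandwidth.
We write it as a sum of increments between successively finer approximations.
The fine increments are numerous, so they need much smoothing.
They are also small, so this smoothing causes little bias.
Giving each scale its own bandwidth leads to the \textbf{C}hained \textbf{S}moothing \textbf{E}stimator (CSE).
Its error is a Dudley-type entropy integral in which the exponent $1/2$ is replaced by the nonparametric exponent $2/5$.

The results of this paper are the following.
\begin{itemize}
\item We bound the error of CSE under weaker assumptions than those of \cite{kkk} (Theorem \ref{thm:upper}). The bound has smaller order than theirs for every class and every bandwidth, and is smaller by a power of $n$ for classes of polynomial entropy.
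\item We show that the bound is optimal up to a constant for every entropy function exceeding a multiple of $\log n$ (Theorem \ref{thm:profile}).
\item We characterize the minimax risk of every individual class up to logarithmic factors (Theorem \ref{thm:class}).
\item We prove that no sharper analysis of the kernel estimator can give our rate (Proposition \ref{prop:kernel}), and we improve the guarantee of \cite{kkk} for learned encoders (Corollary \ref{cor:encoder}).
\end{itemize}

\section{Preliminary}

\subsection{Notation}

Write $[N]:=\{1,\dots,N\}$.
The input is $\bX\in\cX$, the sensitive attribute is $S\in[0,1]^d$, and the representation is $\bZ=h(\bX)\in\cZ$ for a measurable encoder $h$.
A scalar attribute on an interval, as in \cite{kkk}, corresponds to $d=1$.
We observe $n\geq2$ independent copies $(\bZ_i,S_i)$ of $(\bZ,S)$.
The symbols $\eps_1,\eps_2,\dots$ denote independent uniform signs.

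A discriminator class $\cV$ is a set of measurable functions from $\cZ$ to $[-1,1]$.
We take it to be countable.
This covers every class whose members are pointwise limits of sequences from one countable subclass, since passing to that subclass changes none of the quantities below.
Let $\cN(u,\cV,\|\cdot\|_\infty)$ be the least number of closed balls of radius $u$, with arbitrary centers, that cover $\cV$.
We mostly use the entropy on $n$ points,
\begin{align}
H_n(u):=1+\sup_{z_1,\dots,z_n\in\cZ}\log\cN\big(u,\{(v(z_1),\dots,v(z_n)):v\in\cV\},\|\cdot\|_\infty\big)
\leq 1+\log\cN(u,\cV,\|\cdot\|_\infty). \label{eq:Hn}
\end{align}

Let $\cQ_j$ be the partition of $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$.
Fix an integer $r\geq0$.
Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $r$ on each cube of $\cQ_j$.
Its kernel $K_j(s,t)$, which also defines $\Pi_j$ on $L^1$, vanishes unless $s$ and $t$ lie in the same cube.
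With $\Lambda:=\|K_0\|_\infty\geq1$, scaling gives $|K_j|\leq\Lambda2^{jd}$, and so
\begin{align}
\|K_j(\cdot,t)\|_1\leq\Lambda,\qquad \|K_j(\cdot,t)\|_2\leq\Lambda2^{jd/2}. \label{eq:K}
\end{align}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $r$ and the parameters $\beta,L$ of Assumption \ref{ass:smooth}.
The same holds for the threshold in the phrase ``for large $n$''.
In particular, none of them depends on $\cV$, $h$ or $\cZ$.

\subsection{EIPM and its kernel estimator}

The integral probability metric is $\IPM_\cV(\mbP^0,\mbP^1):=\sup_{v\in\cV}|\int v\,d\mbP^0-\int v\,d\mbP^1|$, and \cite{kkk} defines
$$\EIPM_\cV(\bZ;S):=\E_S\big[\IPM_\cV(\mbP_{\bZ|S},\mbP_{\bZ})\big].$$
For $d=1$, their estimator is
\begin{align}
\KER:=\frac1n\sum_{i=1}^n\IPM_\cV\Bigg(\frac{\sum_{l\neq i}\mathsf{k}\big((S_l-S_i)/\gamma\big)\delta_{\bZ_l}}{\sum_{l\neq i}\mathsf{k}\big((S_l-S_i)/\gamma\big)},\ \frac1{n-1}\sum_{l\neq i}\delta_{\bZ_l}\Bigg). \label{eq:ker}
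\end{align}
Here $\mathsf{k}$ is a bounded symmetric probability density with finite variance, and $\gamma=\gamma_n$ satisfies $\gamma\to0$ and $n\gamma\to\infty$.
We use equal weights if a denominator vanishes.

Suppose that the density of $S$ is bounded above and below, and that the joint density of $(\bX,S)$ has a bounded second derivative in $s$.
Theorem 4 of \cite{kkk} states that, with probability at least $1-4/n$, the error of (\ref{eq:ker}) is at most a constant times
\begin{align}
\epsilon_n^{\textup{ker}}:=\gamma^2+\frac{\log n}{\sqrt{n\gamma}}\Big(1+\log\cN\big(\sqrt{\gamma/n},\cV,\|\cdot\|_\infty\big)\Big)^{1/2}. \label{eq:old}
\end{align}

\subsection{Related estimation problems}

\textbf{Conditional distributions}
The closest upper bounds are those of Tang and Yang \cite{tang}.
They find, up to logarithmic factors, the minimax rates for estimating smooth conditional distributions under H\"older discriminators.
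Setting the smoothness in the response to zero in their formula gives the exponents that we obtain for those discriminators, so we do not claim these particular exponents as new.
Our results concern arbitrary classes, and our lower bounds hold for the single number EIPM.
Smoothness of a conditional law in total variation, the type of condition used here, is studied in \cite{li}.

Other works measure smoothness in the IPM itself.
Under Wasserstein--Lipschitz conditions, \cite{wiesel,ansari} obtain the rate $n^{-1/3}$ for dependence measures between scalar variables, and \cite{tamano} treats generic IPMs with H\"older exponents at most one.
These models differ from that of \cite{kkk}, and our results do not replace theirs.

\textbf{Nonsmooth functionals}
Lower bounds based on two priors with matching moments go back to \cite{lns} and were developed in \cite{cailow,hjm} for the $L_1$ norm.
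They were applied to Wasserstein and related distances between unconditional distributions in \cite{liang,nwr}.
We adapt this method to an arbitrary IPM, for which no formula is available.
Our priors are built on square interpolation nodes, following the dual polynomials for the OR function in \cite{spalek,bun}.

\section{CSE: A chained smoothing estimator of EIPM}\label{sec:cse}

In this section, we define the estimator.
It combines chaining \cite{dudley67}, which has also been used to build algorithms in online regression \cite{gaillard}, with the bandwidth selection method of Goldenshluger and Lepski \cite{gl}.

Suppose that $(\bX,S)$ has a density $p(x,s)$ with respect to the product of a $\sigma$-finite measure $\mu$ and Lebesgue measure.
Put $\nu_v(s):=\int v(h(x))p(x,s)\,d\mu(x)$.
Then $\nu_1$ is the density of $S$, and
\begin{align}
\EIPM_\cV(\bZ;S)=\int\sup_{v\in\cV}\big|\nu_v(s)-\nu_1(s)\,\E v(\bZ)\big|\,ds. \label{eq:rep}
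\end{align}
This formula involves no division by the density of $S$.
We estimate $\nu_v$ for all $v$ in $\cV^+:=\cV\cup\{1\}$.

\subsection{Decomposition of the discriminators}

Let $k_n:=\lceil\log_2n\rceil$.
For $k\in[k_n]$, choose a smallest set $\cV_k\subseteq\cV^+$ such that every $v\in\cV^+$ has some $\pi_kv\in\cV_k$ with $\max_i|v(\bZ_i)-\pi_kv(\bZ_i)|\leq2^{1-k}$.
Put $\pi_0v:=0$.
All ties are broken by a fixed enumeration, so these objects are measurable functions of $\bZ_1,\dots,\bZ_n$ alone.
The increments at scale $k$ form the finite set
$$\cW_k:=\{\pi_kv-\pi_{k-1}v:v\in\cV^+\}.$$
Each of them is bounded by $u_k:=6\cdot2^{-k}$ on the sample.

\subsection{A choice of the bandwidths}

For $0\leq j\leq k_n$, we smooth an increment $w\in\cW_k$ with bandwidth $2^{-j}$ by setting
$$\hat f_{k,j}(w,s):=\frac1n\sum_{i=1}^nw(\bZ_i)K_j(s,S_i).$$
Define a norm and a noise level by
$$\|f\|_{(k)}:=\frac1{u_k}\int\max_{w\in\cW_k}|f(w,s)|\,ds,\qquad
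\sigma_{k,j}:=5\Lambda\sqrt{\frac{2^{jd}(1+\log|\cW_k|)}{n}}.$$
The selected index $\hat\jmath_k$ is the smallest minimizer over $j$ of $A_{k,j}+2\sigma_{k,j}$, where
\begin{align}
A_{k,j}:=\max_{j\leq j'\leq k_n}\big(\|\hat f_{k,j'}-\hat f_{k,j}\|_{(k)}-2\sigma_{k,j'}\big)_+. \label{eq:select}
\end{align}

\subsection{Estimation of EIPM}

We add the smoothed increments and substitute the result into (\ref{eq:rep}):
\begin{align}
\hat\nu_v(s):=\sum_{k=1}^{k_n}\hat f_{k,\hat\jmath_k}(\pi_kv-\pi_{k-1}v,s),\qquad
\CSE(\bZ;S):=\int\sup_{v\in\cV}\Big|\hat\nu_v(s)-\hat\nu_1(s)\,\frac1n\sum_{i=1}^nv(\bZ_i)\Big|\,ds. \label{eq:cse}
\end{align}
The only tuning parameter of CSE is the degree $r$.

\begin{remark}
An increment of size $u$ that ranges over $e^H$ candidates has, at bandwidth $\gamma$, a bias of order $u\gamma^\beta$ and a stochastic error of order $u\sqrt{H/(n\gamma^d)}$.
The best bandwidth grows with $H$ and gives the error $u(H/n)^{\beta/(2\beta+d)}$.
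Summing over the scales explains the form of Theorem \ref{thm:upper}.
\end{remark}

\section{Theoretical analysis}

We first bound the error of CSE, then prove two lower bounds, and finally return to learned encoders.
All proofs are in the Appendix.

\subsection{Convergence rate of CSE}

We need one regularity condition.

\begin{assumption}\label{ass:smooth}
There are $\beta,L>0$ with the following property.
For every axis-parallel cube $Q\subseteq[0,1]^d$ of side $\ell$, there is a polynomial $g_Q(x,s)$ in $s$, of degree at most $\lfloor\beta\rfloor$ and with coefficients in $L^1(\mu)$, such that
$$\sup_{s\in Q}\int|p(x,s)-g_Q(x,s)|\,d\mu(x)\leq L\ell^\beta.$$
\end{assumption}

Assumption \ref{ass:smooth} is a H\"older--Zygmund condition in $s$.
It asks for no smoothness in $x$ and no lower bound on the density of $S$.
The proof in \cite{kkk} uses the bounded second derivative through the inequality $\sup_s\int|\partial_s^2p(x,s)|\,d\mu(x)<\infty$.
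By Taylor's formula, this implies Assumption \ref{ass:smooth} with $d=1$ and $\beta=2$.
Throughout, we write
$$a:=\frac{\beta}{2\beta+d}\in\Big(0,\frac12\Big),$$
so that $a=2/5$ in the setting of \cite{kkk}.

\begin{theorem}[Convergence of CSE]\label{thm:upper}
Suppose that Assumption \ref{ass:smooth} holds with $\lfloor\beta\rfloor\leq r$.
For any discriminator class $\cV$, let
$$\cE_n(\cV):=\int_0^1\min\Big\{1,\frac{H_n(u)}n\Big\}^{a}du.$$
Then, for every measurable encoder $h$ and every $t\geq1$,
$$\Big|\CSE(\bZ;S)-\EIPM_\cV(\bZ;S)\Big|\leq C\Big(\cE_n(\cV)+\sqrt{t/n}\Big)$$
with probability at least $1-3e^{-t}$.
In particular, the expected error is at most $C\cE_n(\cV)$.
\end{theorem}

Theorem \ref{thm:upper} improves (\ref{eq:old}) for every class and every bandwidth.
To see this, let $d=1$, $\beta=2$, $t=\log n$ and $\gamma\leq1$, and put $A:=1+\log\cN(\sqrt{\gamma/n},\cV,\|\cdot\|_\infty)$.
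By (\ref{eq:Hn}), $\cE_n(\cV)\leq n^{-1/2}+(A/n)^{2/5}$.
On the other hand,
$$\epsilon_n^{\textup{ker}}\geq(\gamma^2)^{1/5}\Big(\log n\sqrt{A/(n\gamma)}\Big)^{4/5}=(\log n)^{4/5}(A/n)^{2/5}.$$
Hence our bound is at most $C(\log n)^{-4/5}\epsilon_n^{\textup{ker}}$, with probability at least $1-3/n$.
Table \ref{tab:rates} shows that the gain is polynomial for nonparametric classes.
The rate $n^{-2/5}$ persists for all entropy exponents below $5/2$, which is beyond the Donsker threshold $2$.

\begin{table}[h]
\centering
\caption{\textbf{Error bounds for $d=1$ and $\beta=2$.} The bound (\ref{eq:old}) is optimized over $\gamma$, and its logarithmic factor is omitted in the second row.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Order of $\log\cN(u,\cV,\|\cdot\|_\infty)$ & Bound of \cite{kkk} & Theorem \ref{thm:upper}\\
\midrule
$D\log(e/u)$ & $(D/n)^{2/5}(\log n)^{6/5}$ & $(D/n)^{2/5}$\\
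$u^{-\rho}$, $0<\rho<2$ & $n^{-(4-2\rho)/(10+\rho)}$ & $n^{-2/5}$\\
$u^{-\rho}$, $2\leq\rho<5/2$ & does not converge & $n^{-2/5}$\\
$u^{-5/2}$ & does not converge & $n^{-2/5}\log n$\\
$u^{-\rho}$, $\rho>5/2$ & does not converge & $n^{-1/\rho}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of the entropy integral}

Define the minimax risk
$$\fM_n(\cV):=\inf_{\hat\theta}\ \sup\ \E\big|\hat\theta-\EIPM_\cV(\bZ;S)\big|.$$
The infimum is over all estimators based on $(\bZ_i,S_i)_{i\in[n]}$.
The supremum is over all pairs $(\bX,S)$ that satisfy Assumption \ref{ass:smooth} with the given $\beta$ and $L$, and over all measurable encoders into $\cZ$.

Both (\ref{eq:old}) and Theorem \ref{thm:upper} turn an entropy bound into an error bound.
The next theorem identifies the best possible statement of this form.

\begin{theorem}[Optimal entropy bound]\label{thm:profile}
Let $C_0:=24\cdot2^{2\beta+d}$.
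For large $n$ and every nonincreasing function $H:(0,1]\to[C_0\log n,\infty)$,
$$c\int_0^1\min\Big\{1,\frac{H(u)}n\Big\}^adu\ \leq\ \sup_{\cV}\fM_n(\cV)\ \leq\ C\int_0^1\min\Big\{1,\frac{H(u)}n\Big\}^adu.$$
The supremum is over all classes, on any space $\cZ$, such that $1+\log\cN(u,\cV,\|\cdot\|_\infty)\leq H(u)$ for all $u\in(0,1]$.
The constants do not depend on $H$.
\end{theorem}

\begin{remark}\label{rmk:c2}
For $d=1$ and $\beta=2$, our model is somewhat larger than that of \cite{kkk}.
If we also require that $S$ be uniform and that $|\partial_s^2p|\leq C$ everywhere, the proof gives the lower bound $c\sup_uu\min\{1,H(u)/n\}^{2/5}$.
This has the same order as the integral when $C_0\log n\leq D\leq n$ and $H(u)=D\log(e/u)$ or $H(u)=Du^{-\rho}$ with fixed $\rho\neq5/2$.
The lower bounds in Theorem \ref{thm:class} and Proposition \ref{prop:kernel} hold in this smaller model without change.
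\end{remark}

\subsection{Minimax rate for a given discriminator class}

Theorem \ref{thm:profile} concerns the hardest class with a given entropy.
We now fix an arbitrary class.
Its worst-case Rademacher complexity, in a form that ignores additive constants, is
$$R_k:=\sup_{z_1,z_1',\dots,z_k,z_k'\in\cZ}\E\sup_{v\in\cV}\Big|\frac1{2k}\sum_{i=1}^k\eps_i\big(v(z_i)-v(z_i')\big)\Big|.$$

\begin{theorem}[Minimax rate of every class]\label{thm:class}
Let $\Psi_n(\cV):=\max_{k\in[n]}(k/n)^aR_k$.
For large $n$ and every discriminator class $\cV$,
$$\frac{c\,\Psi_n(\cV)}{\log n}\ \leq\ \fM_n(\cV)\ \leq\ C\,\Psi_n(\cV)(\log n)^{1+2a}.$$
In particular, if $R_k=k^{-b+o(1)}$, then $\fM_n(\cV)=n^{-\min\{a,b\}+o(1)}$.
\end{theorem}

Thus the cost of conditioning on $S$ and the cost of the supremum over $\cV$ do not compound.
The minimax exponent is the smaller of the two separate exponents.
The following examples take $d=1$ and $\beta=2$.

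\begin{example}[Wasserstein distance]\label{ex:lip}
Let $\cV$ be the functions from $[0,1]^m$ to $[-1,1]$ that are $1$-Lipschitz for the maximum norm, so that $\IPM_\cV$ is the Wasserstein distance $W_1$.
The entropy has order $u^{-m}$ \cite{kt}, and a grid of $2k$ points shows that $R_k$ has order at least $k^{-1/m}$.
Hence CSE has error $O(n^{-\min\{2/5,1/m\}})$, and no estimator improves on this by more than a factor of order $\log n$.
\end{example}

\begin{example}[Maximum mean discrepancy]
Let $\cV$ be the unit ball of the reproducing kernel Hilbert space of a nonconstant kernel bounded by one.
Then $0<R_1$ and $R_k\leq k^{-1/2}$, so the minimax exponent is $2/5$ for every such kernel and every dimension.
For classes this small, one bandwidth and standard symmetrization already give the upper exponent.
\end{example}

For larger classes, a change of estimator is necessary.

\begin{proposition}[Suboptimality of the kernel estimator]\label{prop:kernel}
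Consider Example \ref{ex:lip} with $m\geq3$, and fix any kernel $\mathsf{k}$ and deterministic sequence $\gamma_n$ allowed in (\ref{eq:ker}).
There is $c'>0$, depending only on $m$ and $\mathsf{k}$, such that the worst-case expected error of (\ref{eq:ker}) under Assumption \ref{ass:smooth} is at least $c'n^{-2/(2m+1)}$ for all but finitely many $n$.
\end{proposition}

For $m=3$, for instance, the kernel estimator cannot beat $n^{-2/7}$, whereas CSE attains $n^{-1/3}$.

\subsection{Guarantees for the fairness level of a learned representation}

In FRL the encoder is chosen from a class $\cH$ using the data, so the error must be controlled uniformly over $\cH$.
Fix $\tau>0$ and a smallest $\tau$-cover of $\cH$ by measurable encoders, assumed finite.
For $h\in\cH$, let $\hat\theta(h)$ be the value of CSE at the center nearest to $h$.

\begin{corollary}[Equivalence of the fairness constraints]\label{cor:encoder}
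Suppose that the conditions of Theorem \ref{thm:upper} hold, that $n\geq3$, and that every $v\in\cV$ is $L_\cV$-Lipschitz.
Let
$$\epsilon_n:=C\Bigg(\cE_n(\cV)+\sqrt{\frac{\log n+\log\cN(\tau,\cH,\|\cdot\|_\infty)}n}\Bigg)+2L_\cV\tau.$$
With probability at least $1-3/n$, for all $\delta>0$,
$$\{h\in\cH:\EIPM_\cV(h(\bX);S)\leq\delta-\epsilon_n\}\subseteq\{h\in\cH:\hat\theta(h)\leq\delta\}\subseteq\{h\in\cH:\EIPM_\cV(h(\bX);S)\leq\delta+\epsilon_n\}.$$
\end{corollary}

In Theorem 5 of \cite{kkk}, the entropy of $\cH$ is divided by the local sample size $n\gamma$.
Here it is divided by the full sample size $n$.

\section{Discussion}

Our results are statistical, and we report no experiments.
CSE uses nets of $\cV$ that may be exponentially large, and it is not differentiable in the encoder.
An estimator with the same accuracy that can be used inside gradient-based training would be valuable.

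For an individual class, Theorem \ref{thm:class} leaves the logarithmic factor undetermined.
Theorem \ref{thm:profile} has no such gap, but it excludes entropy functions below $C_0\log n$.
Logarithmic gains are to be expected in that range.
With a single discriminator, EIPM is an $L_1$ norm, for which such gains are known in the white noise model \cite{lns,hjm}.

Finally, the proof uses smoothness in total variation, because this makes the bias of an increment proportional to its size.
If smoothness is assumed only in $\IPM_\cV$, the argument does not apply.

\appendices
\section{Proof for main theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Additional notations and technical lemmas}

Besides the usual symmetrization inequality, we use the following known facts.
\begin{enumerate}
\item[(F1)] \emph{Bounded differences} \cite{blm}. If a function $G$ of $n$ independent variables changes by at most $b/n$ when one variable changes, then $\mbP(G>\E G+b\sqrt{x/(2n)})\leq e^{-x}$ for $x>0$.
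\item[(F2)] \emph{Finite maxima} \cite{blm}. For a finite set $W\subset\mathbb{R}^n$, we have $\E\max_{w\in W}|\sum_i\eps_iw_i|\leq\sqrt{2\log(2|W|)}\max_{w\in W}\|w\|_2$.
\item[(F3)] \emph{Contraction and Khinchin--Kahane inequalities} \cite{blm,lo}. For vectors $y_i$ in a seminormed space, $\E\|\sum_i\eps_it_iy_i\|\geq\E\|\sum_i\eps_iy_i\|$ whenever all $|t_i|\geq1$, and $\E\|\sum_i\eps_iy_i\|^2\leq2(\E\|\sum_i\eps_iy_i\|)^2$.
\item[(F4)] \emph{Entropy and shattering} (\cite{abch}; see \cite[Theorem 12.8]{ab}). Let $W\subseteq[-1,1]^n$ and $u\in(0,1]$. Call $I\subseteq[n]$ shattered if there are numbers $(t_i)_{i\in I}$ such that every $e\in\{\pm1\}^I$ has some $w\in W$ with $e_i(w_i-t_i)\geq u/4$ for all $i\in I$. If the largest shattered set has size $F$, then $\log\cN(u,W,\|\cdot\|_\infty)\leq CF\log^2(2n/u)$, with $C$ absolute.
\end{enumerate}

\begin{lemma}\label{lem:max}
Let $W\subseteq[-u,u]^n$ be finite, and let $g_1,\dots,g_n\in L^2([0,1]^d)$ satisfy $\|g_i\|_2\leq G$. Then
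$$\E\int\max_{w\in W}\Big|\frac1n\sum_i\eps_iw_ig_i(s)\Big|\,ds\leq uG\sqrt{\frac{2(1+\log|W|)}n}.$$
\end{lemma}
\begin{proof}
Apply (F2) at each $s$, and use $\int(\sum_ig_i(s)^2)^{1/2}ds\leq G\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:select}
Fix $k$ and omit it from the notation of (\ref{eq:select}).
Suppose that $\|\hat f_j-f\|\leq B_j+\sigma_j$ for all $j$, where $B_j\geq0$ is nonincreasing.
Then $\|\hat f_{\hat\jmath}-f\|\leq5(B_j+\sigma_j)$ for all $j$.
\end{lemma}
\begin{proof}
Since $\sigma_j$ increases, $\|\hat f_{j'}-\hat f_j\|\leq2B_j+2\sigma_{j'}$ for $j'\geq j$. Hence $A_j\leq2B_j$.
Also, $A_{\hat\jmath}+2\sigma_{\hat\jmath}\leq A_j+2\sigma_j$ by the choice of $\hat\jmath$.
If $\hat\jmath\leq j$, then $\|\hat f_{\hat\jmath}-\hat f_j\|\leq A_{\hat\jmath}+2\sigma_j\leq A_j+4\sigma_j$.
If $\hat\jmath>j$, then $\|\hat f_{\hat\jmath}-\hat f_j\|\leq A_j+2\sigma_{\hat\jmath}\leq2A_j+2\sigma_j$.
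Both bounds are at most $4(B_j+\sigma_j)$, and the triangle inequality finishes the proof.
\end{proof}

For the lower bounds, fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, $\|\psi\|_\infty\leq1$ and $\int\psi=0$.
For $Q\in\cQ_j$ with lowest corner $s_Q$, put $\psi_Q(s):=\psi(2^j(s-s_Q))$.

\begin{lemma}\label{lem:bump}
There is $c_0\in(0,8^{-1/2}]$, depending only on $\beta,L,d$, with the following property.
Let $\mu$ be a probability measure on a finite set $\cX$, and let $J\geq0$.
For $Q\in\cQ_0\cup\dots\cup\cQ_J$, let $\phi_Q:\cX\to[-1,1]$ have $\mu$-mean zero.
Then
$$p(x,s):=1+c_0\sum_{j=0}^J2^{-j\beta}\sum_{Q\in\cQ_j}\phi_Q(x)\psi_Q(s)$$
is a probability density that satisfies Assumption \ref{ass:smooth}.
Under it, $\bX\sim\mu$ and $S$ is uniform.
\end{lemma}
\begin{proof}
Let $g_j:=\sum_{Q\in\cQ_j}\phi_Q\psi_Q$.
Since $|g_j|\leq1$, we have $p\geq1/2$ for small $c_0$.
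The marginals follow from $\int\psi_Q=0$ and $\int\phi_Q\,d\mu=0$.

Let $r':=\lfloor\beta\rfloor+1>\beta$.
The derivatives of $g_j$ of order $r'$ in $s$ are bounded by $C2^{jr'}$.
On a cube of side $\ell$, approximate $g_j$ by a Taylor polynomial of degree $\lfloor\beta\rfloor$ if $2^j\ell\leq1$, and by zero otherwise.
The resulting error for $p$ is, uniformly in $x$ and $s$, at most
$$Cc_0\sum_{j\geq0}2^{-j\beta}\min\{1,(2^j\ell)^{r'}\}\leq Cc_0\ell^\beta.$$
This is at most $L\ell^\beta$ for small $c_0$.
\end{proof}

\begin{lemma}\label{lem:prior}
There is an absolute constant $C_1$ with the following property.
For every $T\geq2$ and integer $M\geq2$, there are symmetric probability measures $\omega_0,\omega_1$ on $[-M\sqrt T,M\sqrt T]$ whose moments agree up to order $2M$, and such that
$$\omega_1(|\xi|\geq1)=1,\qquad \omega_0(|\xi|>t)\leq\frac{C_1}{\max\{T,t^2\}}\quad\text{for all }t>0.$$
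\end{lemma}
\begin{proof}
Consider the $M+2$ distinct nodes $\mathcal{Y}:=\{1,2T\}\cup\{Tl^2:l\in[M]\}$, and put $\lambda_y:=\prod_{y'\in\mathcal{Y}\setminus\{y\}}y'/(y'-y)$.
By Lagrange interpolation at zero, the signed measure $\delta_0-\sum_{y\in\mathcal{Y}}\lambda_y\delta_y$ annihilates all polynomials of degree at most $M+1$.
Its positive and negative parts therefore have the same mass, which is at least one.
Normalize them to probability measures, and let $\omega_0$ and $\omega_1$ be the respective laws of $\xi=\eps_1\sqrt y$.
Their odd moments vanish, and their even moments agree up to order $2M$.
The claims about the support and about $\omega_1$ hold because $\mathcal{Y}\subset[1,TM^2]$.

Since $\lambda_1>0$, under $\omega_0$ we have either $\xi=0$ or $\xi^2\geq T$.
By Markov's inequality, it remains to bound $\E_{\omega_0}\xi^2$ by an absolute constant.
We have
$$\prod_{l'\in[M]\setminus\{l\}}\frac{l'^2}{|l'^2-l^2|}=\frac{2(M!)^2}{(M-l)!\,(M+l)!}\leq2.$$
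Hence
$$|\lambda_{Tl^2}|\leq\frac1{Tl^2-1}\cdot\frac2{|l^2-2|}\cdot2\leq\frac{16}{Tl^4},\qquad
|\lambda_{2T}|=\frac1{2T-1}\prod_{l=1}^M\frac{l^2}{|l^2-2|}\leq\frac{C_2}T,$$
where $C_2:=\prod_{l\geq1}l^2/|l^2-2|<\infty$.
Thus $\E_{\omega_0}\xi^2\leq2C_2+16\sum_{l\geq1}l^{-2}=:C_1$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}

\begin{proof}
Write $\cE_n=\cE_n(\cV)$, and note that $\cE_n\geq n^{-a}\geq n^{-1/2}$.
Let $q_x(s):=p(x,s)/\int p(x,s')\,ds'$ be the conditional density of $S$ given $\bX=x$, and put $q_i:=q_{\bX_i}$.
Define
$$\nu_v^*(s):=\frac1n\sum_iv(\bZ_i)q_i(s),\qquad
E_1:=\int\sup_{v\in\cV^+}|\nu_v^*-\nu_v|\,ds,\qquad
E_2:=\int\sup_{v\in\cV^+}|\hat\nu_v-\nu_v^*|\,ds.$$
Since $\int\nu_v^*=n^{-1}\sum_iv(\bZ_i)$ and $\int\nu_v=\E v(\bZ)$, these two means differ by at most $E_1$.
Comparing (\ref{eq:rep}) with (\ref{eq:cse}), and using $|v|\leq1$ and $\int\nu_1=1$, we get
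\begin{align}
\Big|\CSE(\bZ;S)-\EIPM_\cV(\bZ;S)\Big|\leq2(E_1+E_2)+E_1. \label{eq:split}
\end{align}

\textbf{Approximation errors and reference bandwidths}:
Let $b_j(x)\in[0,1]$ be the $L^1$ distance from $q_x$ to the range of $\Pi_j$, and put $\bar b_j:=n^{-1}\sum_ib_j(\bX_i)$.
The ranges are nested, so $\bar b_j$ is nonincreasing in $j$.
By (\ref{eq:K}), $\Pi_j$ has norm at most $\Lambda$ on $L^1$, and
\begin{align}
\|q_x-\Pi_jq_x\|_1\leq2\Lambda b_j(x),\qquad\|\Pi_jq_x\|_2\leq\Lambda2^{jd/2}. \label{eq:q}
\end{align}
Assumption \ref{ass:smooth} gives
$$\E b_j(\bX)\leq\sum_{Q\in\cQ_j}\int_Q\int|p(x,s)-g_Q(x,s)|\,d\mu(x)\,ds\leq L2^{-j\beta}.$$

Put $H^{(k)}:=H_n(2^{-k})$ and $e_k:=\min\{1,H^{(k)}/n\}^a$.
As $H_n$ is nonincreasing,
\begin{align}
\sum_ku_ke_k\leq12\,\cE_n. \label{eq:sum}
\end{align}
Picking one element of $\cV$ from each ball of a $2^{-k}$-cover on the sample, and adding the constant function, shows that $|\cV_k|\leq1+\exp(H^{(k)}-1)$.
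An element of $\cW_k$ is determined by the pair $(\pi_kv,\pi_{k-1}v)$, so
\begin{align}
1+\log|\cW_k|\leq3H^{(k)}. \label{eq:card}
\end{align}
Let $\mathcal{K}:=\{k\in[k_n]:H^{(k)}\leq n\}$.
For $k\in\mathcal{K}$, let $j_k$ be the largest integer $j\geq0$ with $2^{j(2\beta+d)}\leq n/H^{(k)}$.
It is deterministic, it is at most $k_n$, and it satisfies
\begin{align}
\E\bar b_{j_k}+\sqrt{2^{j_kd}H^{(k)}/n}\leq(2^\beta L+1)\,e_k. \label{eq:balance}
\end{align}

\textbf{Bound for $E_1$}:
For almost every $s$, we have $\E\nu_v^*(s)=\nu_v(s)$ for all $v\in\cV^+$.
We symmetrize first and then decompose $v$ on the sample.
The remainder $v-\pi_{k_n}v$ is at most $2/n$ there, so
$$\E E_1\leq\frac4n+2\sum_{k=1}^{k_n}\E\int\max_{w\in\cW_k}\Big|\frac1n\sum_i\eps_iw(\bZ_i)q_i(s)\Big|\,ds.$$
The $k$th expectation is at most $u_k$, which equals $u_ke_k$ if $k\notin\mathcal{K}$.
For $k\in\mathcal{K}$, write $q_i=(q_i-\Pi_{j_k}q_i)+\Pi_{j_k}q_i$.
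The first part contributes at most $2\Lambda u_k\E\bar b_{j_k}$ by (\ref{eq:q}).
To the second part we apply Lemma \ref{lem:max}, conditionally on $\bX_1,\dots,\bX_n$.
By (\ref{eq:q}), (\ref{eq:card}) and (\ref{eq:balance}), the $k$th expectation is at most $Cu_ke_k$.
Hence $\E E_1\leq C\cE_n$ by (\ref{eq:sum}).

The variable $E_1$ does not involve the nets, and changing one $\bX_i$ changes it by at most $2/n$.
By (F1),
\begin{align}
\mbP\big(E_1>C\cE_n+\sqrt{2t/n}\big)\leq e^{-t}. \label{eq:E1}
\end{align}

\textbf{Bound for $E_2$}:
Condition on $\bX_1,\dots,\bX_n$, and write $\E'$ for the conditional expectation.
The sets $\cW_k$ are now fixed, and the $S_i$ are independent with densities $q_i$.
Put $f_k(w,s):=n^{-1}\sum_iw(\bZ_i)q_i(s)$.
Since $\E'K_j(s,S_i)=\Pi_jq_i(s)$, (\ref{eq:q}) gives $\|\E'\hat f_{k,j}-f_k\|_{(k)}\leq2\Lambda\bar b_j$.

Let $G_{k,j}:=\|\hat f_{k,j}-\E'\hat f_{k,j}\|_{(k)}$.
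Symmetrization and Lemma \ref{lem:max}, with $g_i=K_j(\cdot,S_i)$, give $\E'G_{k,j}\leq\frac35\sigma_{k,j}$.
Changing one $S_i$ changes $G_{k,j}$ by at most $2\Lambda/n$.
We apply (F1) with $x=2^{jd}+k+t$, and note that $\Lambda\sqrt{2\cdot2^{jd}/n}\leq\frac25\sigma_{k,j}$.
Outside an event of probability at most $\sum_{k\geq1}\sum_{j\geq0}e^{-2^{jd}-k-t}\leq e^{-t}$, we obtain
$$\|\hat f_{k,j}-f_k\|_{(k)}\leq2\Lambda\bar b_j+\Lambda\sqrt{2(k+t)/n}+\sigma_{k,j}\qquad\text{for all }k\text{ and }j.$$
For $k\in\mathcal{K}$, Lemma \ref{lem:select} with $j=j_k$, together with (\ref{eq:card}) and (\ref{eq:balance}), now gives
$$\|\hat f_{k,\hat\jmath_k}-f_k\|_{(k)}\leq C\Big(\bar b_{j_k}+e_k+\sqrt{(k+t)/n}\Big).$$
For $k\notin\mathcal{K}$, the left side is at most $\Lambda+1=(\Lambda+1)e_k$ by (\ref{eq:K}).
Summing over the scales and using (\ref{eq:sum}), we get
$$E_2\leq\frac2n+\sum_{k=1}^{k_n}u_k\|\hat f_{k,\hat\jmath_k}-f_k\|_{(k)}\leq C\Big(\cE_n+\sqrt{t/n}+\sum_{k\in\mathcal{K}}u_k\bar b_{j_k}\Big).$$

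We now remove the conditioning.
The last sum is an average of $n$ independent variables with values in $[0,6]$.
Its mean is at most $C\cE_n$ by (\ref{eq:sum}) and (\ref{eq:balance}).
One more use of (F1) gives
\begin{align}
\mbP\big(E_2>C(\cE_n+\sqrt{t/n})\big)\leq2e^{-t}. \label{eq:E2}
\end{align}
The tail bound follows from (\ref{eq:split}), (\ref{eq:E1}) and (\ref{eq:E2}).
Integrating it and using $\cE_n\geq n^{-1/2}$ gives the bound in expectation.
\end{proof}

\subsection{Proof for Theorem \ref{thm:profile}}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} with $r=\lfloor\beta\rfloor$ and from (\ref{eq:Hn}).
For the lower bound, we construct a class with one block of discriminators for each bandwidth, and apply the second moment method \cite{ingster}.

\textbf{The class}:
Let $D_j:=n2^{-j(2\beta+d)}$, and let $J$ be the smallest $j$ with $D_j\leq C_0\log n$.
For large $n$ we have $J\geq1$, so $D_j\geq24\log n$ for all $j\leq J$.
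For $0\leq j\leq J$, let $U_j$ be the set of $u\in(0,1]$ for which $j$ is the smallest index with $H(u)\geq D_j$.
Since $H$ is nonincreasing, $U_0,\dots,U_J$ are possibly empty intervals that partition $(0,1]$ from left to right.
Let $\alpha_j$ be the length of $U_j$.
For $j\geq1$ we have $H<D_{j-1}$ on $U_j$, and therefore
\begin{align}
\int_0^1\min\{1,H(u)/n\}^adu\leq2^\beta\sum_{j=0}^J\alpha_j2^{-j\beta}. \label{eq:disc}
\end{align}

Put $N_j:=\lfloor e^{D_j/4}\rfloor\geq2$ and $\cZ:=\prod_{j=0}^J\{\pm1\}^{N_j}$, with coordinates $z_{j,i}$.
Define
$$\cV:=\Big\{z\mapsto\sum_{j=0}^J\alpha_jz_{j,i_j}\ :\ i_j\in[N_j]\text{ for each }j\Big\}.$$
Its members are bounded by $\sum_j\alpha_j=1$.
If $u\in U_j$, then $\sum_{l<j}\alpha_l\leq u$, so deleting the terms with index below $j$ gives a $u$-cover.
Since $D_{l+1}\leq D_l/2$,
$$1+\log\cN(u,\cV,\|\cdot\|_\infty)\leq1+\frac14\sum_{l\geq j}D_l\leq1+\frac{D_j}2\leq H(u).$$

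\textbf{The distributions}:
Let $\cX=\cZ$, let $h$ be the identity, and let $\mu$ be uniform.
Let $P_0$ be the product of $\mu$ and the uniform law on $[0,1]^d$.
Its EIPM is zero.
For each $j\leq J$ and $Q\in\cQ_j$, draw an independent uniform index $I_Q\in[N_j]$.
Let $P_I$ have the density
$$p_I(z,s):=1+c_0\sum_{j=0}^J2^{-j\beta}\sum_{Q\in\cQ_j}z_{j,I_Q}\psi_Q(s)$$
with respect to $P_0$.
By Lemma \ref{lem:bump}, $P_I$ belongs to the model and every coordinate of $\bZ$ has mean zero.

For $s\in Q\in\cQ_j$, the conditional mean of the coordinate $(j,i)$ is $c_02^{-j\beta}\psi_Q(s)\mathbf{1}\{i=I_Q\}$.
At a given $s$, take the discriminator with $i_j=I_Q$ when $\psi_Q(s)>0$, and with $i_j\neq I_Q$ otherwise.
Integrating over $s$ shows that, for every $I$, the EIPM of $P_I$ is at least
$$\Delta:=\frac{c_0\|\psi\|_1}2\sum_{j=0}^J\alpha_j2^{-j\beta}.$$

\textbf{Indistinguishability}:
Let $I'$ be an independent copy of $I$.
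The coordinates are orthonormal under $\mu$, so
$$\int p_Ip_{I'}\,dP_0=1+\frac{c_0^2\|\psi\|_2^2}n\sum_{j=0}^JD_j\sum_{Q\in\cQ_j}\mathbf{1}\{I_Q=I_Q'\}.$$
We have $c_0^2\|\psi\|_2^2\leq1/8$ and $e^{D_j/8}/N_j\leq2e^{-D_j/8}\leq2n^{-3}$.
Also, $\sum_{j\leq J}2^{jd}\leq2n$.
Hence
$$1+\chi^2\big(\E_IP_I^{\otimes n},P_0^{\otimes n}\big)=\E_{I,I'}\Big(\int p_Ip_{I'}\,dP_0\Big)^n\leq\prod_{j=0}^J\Big(1+\frac{e^{D_j/8}}{N_j}\Big)^{2^{jd}}\leq e^{4/n^2}.$$
For large $n$, the total variation distance between the two laws is thus at most $1/2$.
For any estimator $\hat\theta$, either $\hat\theta\geq\Delta/2$ has probability at least $1/4$ under $P_0$, or $\hat\theta<\Delta/2$ has probability at least $1/4$ under some $P_I$.
Thus $\fM_n(\cV)\geq\Delta/8$, and (\ref{eq:disc}) completes the proof.
\end{proof}

To obtain the bound in Remark \ref{rmk:c2}, fix $u\in U_j$, use the class $\{z\mapsto uz_{j,i}:i\in[N_j]\}$, and keep only level $j$ in $p_I$.
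One ball covers this class at scales at least $u$.
At smaller scales the entropy condition holds because $1+\log N_j\leq D_j\leq H(u)$.
The same argument gives the lower bound $cu2^{-j\beta}\geq c2^{-\beta}u\min\{1,H(u)/n\}^a$.
When $d=1$ and $\beta=2$, a density in Lemma \ref{lem:bump} with a single level satisfies $|\partial_s^2p|\leq c_0\|\psi''\|_\infty$.

\subsection{Proof for Theorem \ref{thm:class}}

An average of $k+1$ terms is the mean of its leave-one-out averages, so $R_k$ is nonincreasing.
If $R_1=0$, all discriminators are constant and the theorem is trivial.
We assume that $R_1>0$.

\begin{proof}[Proof of the upper bound]
Fix $z_0\in\cZ$ and replace each $v$ by $(v-v(z_0))/(2R_1)$.
This multiplies $\fM_n$ and $\Psi_n$ by the same factor.
We may therefore assume that $v(z_0)=0$, $|v|\leq1$ and $R_1=1/2$.
Then $\Psi_n\geq n^{-a}/2$.

Fix $n$ points of $\cZ$ and $u\in[1/n,1]$.
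Let $F\leq n$ be the number in (F4) for the restriction of $\cV$ to these points.
If $F\geq1$, use the shattered points as the $z_i$ in the definition of $R_F$, with $z_i'=z_0$.
Since $\E\sum_i\eps_it_i=0$, we get $R_F\geq u/8$.
Hence $(F/n)^a\leq8\Psi_n/u$, which also holds if $F=0$.
By (F4),
$$(H_n(u)/n)^a\leq n^{-a}+C(\log n)^{2a}\Psi_n/u\leq C(\log n)^{2a}\Psi_n/u.$$
Therefore $\cE_n(\cV)\leq1/n+C\Psi_n(\log n)^{1+2a}$, and Theorem \ref{thm:upper} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $N:=\lfloor n/\log n\rfloor$, and let $k$ maximize $k^aR_k$ over $[N]$.
Since the sequence $(R_l)$ is nonincreasing, $(k/N)^aR_k=\Psi_N\geq\Psi_n$.
The choice of $k$ also gives
\begin{align}
(l/k)R_l\leq(l/k)^{1-a}R_k\qquad\text{for }l\in[k]. \label{eq:sparse}
\end{align}
This inequality will show that sparse perturbations have a small IPM.
Choose points $z_i,z_i'$ such that the seminorm
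$$\|\xi\|_\cV:=\sup_{v\in\cV}\Big|\frac1{2k}\sum_{i=1}^k\xi_i\big(v(z_i)-v(z_i')\big)\Big|,\qquad\xi\in\mathbb{R}^k,$$
satisfies $\E\|(\eps_1,\dots,\eps_k)\|_\cV\geq R_k/2$.

\textbf{The priors}:
Since $a<1/2$, we have
$$\int_0^\infty\Big(\frac{C_1}{\max\{T,t^2\}}\Big)^{1-a}dt=C_1^{1-a}\,\frac{2-2a}{1-2a}\,T^{a-1/2}.$$
Fix $T\geq2$, depending only on $a$, so that this is at most $1/512$.
Take $\omega_0,\omega_1$ from Lemma \ref{lem:prior} with $M:=\lceil4\log n\rceil$.
Let $j\geq0$ be the smallest integer with $2^{j(2\beta+d)}\geq N/k$, and put
$$\bar\eta:=c_02^{-j\beta}\geq c_02^{-\beta}(k/N)^a,\qquad\eta:=\frac{\bar\eta}{M\sqrt T}.$$

Let $\mu$ be uniform on $\cX:=[k]\times\{\pm1\}$, and set $h(i,1):=z_i$ and $h(i,-1):=z_i'$.
Under prior $b\in\{0,1\}$, draw $\xi_{Q,i}\sim\omega_b$ independently for $Q\in\cQ_j$ and $i\in[k]$.
Given these values, use the density
$$p((i,e),s):=1+\eta\,e\sum_{Q\in\cQ_j}\xi_{Q,i}\psi_Q(s).$$
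It belongs to the model by Lemma \ref{lem:bump}, used with a single level.
With $\xi_Q:=(\xi_{Q,i})_{i\in[k]}$, formula (\ref{eq:rep}) gives
$$\EIPM_\cV(\bZ;S)=\eta\|\psi\|_1Y,\qquad Y:=2^{-jd}\sum_{Q\in\cQ_j}\|\xi_Q\|_\cV.$$

\textbf{Separation}:
Under prior 1, condition on all $|\xi_{Q,i}|$, which are at least one.
Then $Y$ is a seminorm of a Rademacher sum.
By (F3), its conditional mean is at least $R_k/2$, and its conditional second moment is at most twice the squared mean.
The Paley--Zygmund inequality gives
\begin{align}
\mbP_1(Y\geq R_k/4)\geq1/8. \label{eq:sep1}
\end{align}

Under prior 0, fix $Q$ and write $\xi_{Q,i}=\int_0^\infty\eps_i\mathbf{1}\{|\xi_{Q,i}|>t\}\,dt$, with signs independent of the absolute values.
Let $l_t:=|\{i:|\xi_{Q,i}|>t\}|$, and put $R_0:=0$.
The triangle inequality, the definition of $R_l$, (\ref{eq:sparse}) and Jensen's inequality give
$$\E\|\xi_Q\|_\cV\leq\int_0^\infty\E\Big[\frac{l_t}kR_{l_t}\Big]dt\leq R_k\int_0^\infty\omega_0(|\xi|>t)^{1-a}dt\leq\frac{R_k}{512}.$$
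By Markov's inequality,
\begin{align}
\mbP_0(Y\geq R_k/8)\leq1/64. \label{eq:sep0}
\end{align}

\textbf{Indistinguishability}:
We may reveal the inputs $\bX_l=(I_l,e_l)$ to the estimator.
The pairs $(I_l,S_l)$ are uniform whatever the values $\xi_{Q,i}$ are, and we condition on them.
They fall into $B:=k2^{jd}\leq2^dn$ bins $\{i\}\times Q$.
Under either mixture, the sign vectors of different bins are independent.

Consider a bin with $n'$ observations.
Relative to uniform signs, its sign vector has the density $\E_{\xi\sim\omega_b}\prod_l(1+\eta\xi\psi_Q(S_l)e_l)$.
Expand this in the orthonormal basis $\prod_{l\in A}e_l$.
The coefficients under the two priors agree for $|A|\leq2M$, and differ by at most $2\bar\eta^{|A|}$ otherwise.
So the total variation distance in this bin is at most $\big(\sum_{l>2M}\binom{n'}l\bar\eta^{2l}\big)^{1/2}$.

We have $\E\binom{n'}l\leq(n/B)^l/l!$.
Moreover, $\lambda:=n\bar\eta^2/B\leq c_0^2n/N\leq\log n$ for large $n$.
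Summing over the bins and applying Jensen's inequality, the total variation distance between the two mixtures is at most
$$B\Big(\sum_{l>2M}\frac{\lambda^l}{l!}\Big)^{1/2}\leq B\exp\big(-M+\tfrac32\lambda\big)\leq2^dn^{-3/2}.$$
Here we used $\sum_{l>2M}\lambda^l/l!\leq3^{-2M}\exp(3\lambda)$.
The distance is at most $3/64$ for large $n$.

\textbf{Conclusion}:
Put $\Delta:=\eta\|\psi\|_1R_k/16$.
For an estimator $\hat\theta$, let $\delta$ be the worst-case probability that its error is at least $\Delta$.
By (\ref{eq:sep1}) and (\ref{eq:sep0}), the event $\hat\theta\geq3\Delta$ has probability at least $1/8-\delta$ under mixture 1, and at most $1/64+\delta$ under mixture 0.
Hence $\delta\geq1/32$, and
$$\fM_n(\cV)\geq\frac\Delta{32}\geq\frac{c\,(k/N)^aR_k}{\log n}\geq\frac{c\,\Psi_n(\cV)}{\log n}.\qedhere$$
\end{proof}

\subsection{Proof for Proposition \ref{prop:kernel}}

\begin{proof}
In this proof, constants depend on $m$ and $\mathsf{k}$.
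We take $S$ uniform and $\bX=\bZ$.
By exchangeability, the mean of (\ref{eq:ker}) equals the mean of the IPM with $i=1$.
Condition on $S_1=s$, and let $\xi$ have density $\mathsf{k}$.
For small $\gamma$, we have $\kappa(s):=\mbP(s+\gamma\xi\in[0,1])\geq1/3$ for all $s$.

For a function $g(z,s')$ bounded by one, let $\hat g$ be the kernel-weighted average of $g(\bZ_l,S_l)$ over $l\geq2$, and put $\bar g(s'):=\E[g(\bZ,S)\mid S=s']$.
Let $\hat A$ and $\hat B$ be the numerator and denominator of $\hat g$, divided by $(n-1)\gamma$.
Both have variance at most $\|\mathsf{k}\|_\infty/((n-1)\gamma)$, and $\E\hat B=\kappa(s)$.
Since $\hat A=\hat g\hat B$ and $|\hat g|\leq1$, we have $|\hat g\kappa(s)-\E\hat A|\leq|\hat A-\E\hat A|+|\hat B-\E\hat B|$.
Hence, uniformly in $s$,
\begin{align}
\E\Big|\hat g-\E\big[\bar g(s+\gamma\xi)\mid s+\gamma\xi\in[0,1]\big]\Big|\leq C(n\gamma)^{-1/2}. \label{eq:nw}
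\end{align}

\textbf{Case $\gamma\leq n^{-1/(2m+1)}$}:
Let $\bZ$ be uniform on $[0,1]^m$ and independent of $S$, so that EIPM is zero.
Choose $A>0$ with $\mbP(|\xi|>A)\leq1/12$.
Apply (\ref{eq:nw}) to $g=\mathbf{1}\{|s'-s|>A\gamma\}$, and apply Chebyshev's inequality to the number of $l$ with $|S_l-s|\leq A\gamma$.
With probability tending to one, uniformly in $s$, at least half of the kernel weight lies on at most $4An\gamma$ points.

The balls of radius $\varrho:=\frac12(16An\gamma)^{-1/m}$ around these points have total volume at most $1/4$.
Any transport from the weighted measure to $\mbP_{\bZ}$ must therefore move mass at least $1/4$ over distance at least $\varrho$.
For $m\geq3$, the unweighted empirical measure is within $Cn^{-1/m}$ of $\mbP_{\bZ}$ in expected $W_1$ distance \cite{dudley69}.
Since $\gamma\to0$, the mean of (\ref{eq:ker}) is eventually at least $c(n\gamma)^{-1/m}\geq cn^{-2/(2m+1)}$.

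\textbf{Case $\gamma>n^{-1/(2m+1)}$}:
Let $\bZ$ take two values $z_0,z_1$ at distance one, with $\mbP(\bZ=z_1\mid S=s)=s$.
The joint density is affine in $s$, and EIPM equals $\int_0^1|s-\frac12|\,ds$.
By (\ref{eq:nw}) with $g=\mathbf{1}\{z=z_1\}$, the mean of (\ref{eq:ker}) is
$$\int_0^1\big|s+b(s)-\tfrac12\big|\,ds+O\big((n\gamma)^{-1/2}\big),\qquad b(s):=\gamma\,\E\big[\xi\mid s+\gamma\xi\in[0,1]\big].$$
By the symmetry of $\mathsf{k}$, we have $b(1-s)=-b(s)$, and
$$b(s)=\frac{\gamma\,\E[\xi\mathbf{1}\{s<\gamma\xi\leq1-s\}]}{\kappa(s)}\qquad\text{for }s\leq\tfrac12.$$
Thus, for small $\gamma$, we have $0\leq b\leq C\gamma$ on $[0,\frac12]$ and $b\geq c\gamma$ on $[0,c\gamma]$.
Since $\E\xi^2<\infty$, we also have $b\leq C\gamma^2$ on $[\frac14,\frac12]$.

The difference $|s+b(s)-\frac12|-|s-\frac12|$ equals $-b(s)$ on $[0,\frac12-C\gamma]$, and it is at most $C\gamma^2$ on the rest of $[0,\frac12]$.
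Its integral over $[0,1]$ is therefore at most $-c\gamma^2+C\gamma^3$.
Since $2m+1>5$, we have $(n\gamma)^{-1/2}=o(\gamma^2)$.
Hence the absolute bias is eventually at least $c\gamma^2\geq cn^{-2/(2m+1)}$.
\end{proof}

\subsection{Proof for Corollary \ref{cor:encoder}}

\begin{proof}
Apply Theorem \ref{thm:upper} to each center of the cover with $t=\log n+\log\cN(\tau,\cH,\|\cdot\|_\infty)$, and take a union bound.
If $\|h-h'\|_\infty\leq\tau$, then $\|v\circ h-v\circ h'\|_\infty\leq L_\cV\tau$ for all $v\in\cV$.
So the EIPM values of $h$ and $h'$ differ by at most $2L_\cV\tau$.
Thus $\sup_{h\in\cH}|\hat\theta(h)-\EIPM_\cV(h(\bX);S)|\leq\epsilon_n$ with probability at least $1-3/n$, which gives both inclusions.
\end{proof}

\end{document}
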